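# Two Labels Suffice on Every Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order deep homomorphism network ($k$-DHN) has two parameters: the number $k$ of labels, which gives it $n^k$ states on an $n$-vertex input, and a vocabulary of patterns. We ask how many labels are needed to identify every graph of a given class when any finite vocabulary is allowed. For the graphs on a fixed surface, the answer is exactly two. For every $g$, a multi-port 2-DHN with three connectors distinguishes each graph of Euler genus at most $g$ from every non-isomorphic graph. The previous bound, inherited from the Weisfeiler–Leman test, was $4g+3$ labels, and that test itself needs $\Omega(g)$. It follows that graphs of bounded genus are determined by homomorphism counts from graphs assembled from bounded pieces along at most two vertices at a time. No such collapse holds for treewidth: graphs of treewidth $w$ need $\Omega(w)$ labels under every finite vocabulary. The proof studies the zero sets of electrical potentials on embedded graphs.

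## 1 Introduction

### 1.1 Background and Motivation

A graph neural network that keeps a state for every $k$-tuple of vertices needs memory of order $n^k$. Maehara [14] proposed separating this cost from the rest of the design. In his $k$-DHN, the number of labels is one parameter and the vocabulary of aggregated patterns is another. His motivating inputs are molecules, circuits and programs, where a few complicated places sit in a simple global structure. The hope is that the vocabulary can absorb those places while $k$ stays small.

The characterisations in [14] say which *patterns* a given network counts. They leave open on which *inputs* this hope is justified. Define the *skeleton number* $\operatorname{sk}(\mathcal C)$ of a graph class as the least $k$ such that a multi-port $k$-DHN with some finite vocabulary identifies every graph in $\mathcal C$.

Surfaces are a natural test. The $k$-dimensional folklore Weisfeiler–Leman test ($k$-FWL) identifies planar graphs for $k=3$ [12], and in fact for $k=2$ [6]. For Euler genus $g$, Grohe and Kiefer [8] proved that $k=4g+3$ suffices. Linear growth is necessary, because $k$-FWL fails on cubic graphs with $O(k)$ vertices [2]. Since $k$-FWL is a multi-port $k$-DHN, the skeleton number is at most $4g+3$. We know of no earlier bound independent of $g$, for any vocabulary.

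### 1.2 Contributions

**The surface theorem.** The skeleton number of every surface is two (Theorem 3.2 and Proposition 4.1). The whole dependence on the genus moves into the size of one connector. Only the 3-connected components of the input need bounded genus. No embedding is supplied, and nothing is assumed about degrees, face-width, or the graph with which the input is compared.

**Homomorphism counts.** A graph of bounded genus is determined by its homomorphism counts from patterns that have tree decompositions with bounded bags and adhesion two (Corollary 3.3).

**A matching obstruction.** Graphs of treewidth $w$ have skeleton number $\Omega(w)$ (Theorem 4.2). Thus both genus and treewidth force the Weisfeiler–Leman dimension to grow linearly, but a vocabulary can compensate only for genus.

These are results about expressive power and the number of states. Our bound on the connector size is computable but large, and we do not optimise it.

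## 2 Preliminaries

### 2.1 Graphs and Surfaces

Graphs are finite and simple. They may carry vertex features, which isomorphisms must preserve. The *boundary* $N(W)$ of a vertex set $W$ consists of the vertices outside $W$ with a neighbour in $W$, and $N[W]=W\cup N(W)$. A *region* is a nonempty vertex set inducing a connected subgraph.

A graph of Euler genus at most $g$ with $n\ge3$ vertices has at most $3(n-2+g)$ edges, and at most $2(n-2+g)$ if it is bipartite [16]. In particular, it has no $K_{3,2g+3}$ minor.

Let $\mathcal C_g$ be the class of graphs whose 3-connected minors all have Euler genus at most $g$. It is minor-closed and contains every graph of Euler genus at most $g$.

### 2.2 Multi-port Deep Homomorphism Networks

We use the multi-port model of [14, Appendix F.6], which at $k=1$ contains the original DHN [15]. A *$k$-connector* is a graph $P$ with an input tuple $\boldsymbol r_{\rm in}\in V(P)^k$ and port tuples $\boldsymbol r^1,\dots,\boldsymbol r^s\in V(P)^k$. A *vocabulary* $\mathcal P$ is a set of connectors. The initial state of a $k$-tuple is a function of its vertex features, and a layer computes

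$$
\mathbf h'(\boldsymbol u)=\rho\Bigg(\mathbf h(\boldsymbol u),\Big(\sum_{\substack{\varphi\in\operatorname{Hom}(P,G)\\ \varphi(\boldsymbol r_{\rm in})=\boldsymbol u}}\mu_P\big(\mathbf h(\varphi(\boldsymbol r^1)),\dots,\mathbf h(\varphi(\boldsymbol r^s)),\boldsymbol x_\varphi\big)\Big)_{P\in\mathcal P}\Bigg). \tag{1}
$$

Here $\boldsymbol x_\varphi$ lists the features along $\varphi$. The output is a function of the multiset of final states. As in [14], the functions $\rho,\mu_P$ and the number of layers are unrestricted. The model *identifies* $G$ if, for each $H\not\cong G$, some such network gives different outputs on $G$ and $H$.

## 3 Completeness with Two Labels

### 3.1 Stable Colourings

Let $\mathcal P_t=\{A^{12},M^{12},E_t\}$. The connector $A^{12}$ is an edge between the two labels, and $M^{12}$ is one vertex carrying both labels. Each has its input as its only port. The connector $E_t$ consists of the two input vertices and $t$ further vertices. It has no edges, and every ordered pair of its vertices is a port.

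Fix graphs $G,H$ and a colouring $\chi$ of $V(G)^2\sqcup V(H)^2$. The *type* of a tuple $\boldsymbol s$ in either graph is $\operatorname{tp}(\boldsymbol s)=(\chi(s_i,s_j))_{i,j}$. The type of $\boldsymbol z$ *over* $\boldsymbol s$ is $\operatorname{tp}(\boldsymbol s\boldsymbol z)$. Write $\boldsymbol s\equiv_m\boldsymbol s'$ if

$$
\{\!\{\operatorname{tp}(\boldsymbol s\boldsymbol z)\}\!\}_{\boldsymbol z}=\{\!\{\operatorname{tp}(\boldsymbol s'\boldsymbol z')\}\!\}_{\boldsymbol z'},
$$

where $\boldsymbol z,\boldsymbol z'$ range over the $m$-tuples of the respective graphs. We call $\chi$ *$t$-stable* if:

1. the colour of a pair determines equality and adjacency;
2. $\chi(x,y)=\chi(x',y')$ implies $(x,y)\equiv_t(x',y')$, whether or not the pairs lie in the same graph;
3. some colour occurs in both graphs.

We always take $t\ge10$. The two graphs then have the same order, and each type of length at most $t$ occurs equally often in both. The relation $\equiv_m$ passes to subtuples and to smaller $m$.

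**Lemma 3.1.** *If no 2-DHN with vocabulary $\mathcal P_t$ distinguishes $G$ from $H$, then $(G,H)$ has a $t$-stable colouring that determines the vertex features.*

*Proof.* The channels $A^{12}$ and $M^{12}$ add adjacency and equality to the initial state. Given the current colouring, let $\mu_{E_t}$ return the indicator vector of the type of the whole connector, and let $\rho$ be injective. This refines the colour of $(x,y)$ by its $\equiv_t$-class. The joint partition eventually stops changing, and the two colour histograms agree by assumption. □

A *$\chi$-isomorphism* is an isomorphism that preserves $\chi(x,y)$ whenever $x=y$ or $xy$ is an edge.

### 3.2 The Surface Theorem

**Theorem 3.2.** *For every $g\ge0$ there is a $t$ with the following property. If $G\in\mathcal C_g$, $H$ is any graph, and $\chi$ is a $t$-stable colouring of $(G,H)$, then $G$ and $H$ are $\chi$-isomorphic. Consequently, 2-DHN with vocabulary $\mathcal P_t$ identifies every graph in $\mathcal C_g$.*

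*Proof.* Appendices B–D treat 3-connected graphs, and Appendix E reduces to that case. The consequence follows from Lemma 3.1. □

The *adhesion* of a tree decomposition is the largest size of the intersection of two adjacent bags.

**Corollary 3.3.** *For every $g$ there is an $s$ such that each unfeatured $G\in\mathcal C_g$ is determined, among all graphs, by the numbers $\hom(F,G)$, where $F$ ranges over the graphs having a tree decomposition with bags of size at most $s$ and adhesion at most two.*

*Proof.* By [14, Theorem F.24], a multi-port DHN distinguishes two graphs exactly when the homomorphism counts of some generated pattern differ. Patterns are generated from isolated labelled vertices by gluing along labels and by attaching patterns to the ports of a connector. Taking one bag for each step gives the required decomposition with $s=t+2$. □

**Example 3.4 (Cages and bridges).** Suppose that each 3-connected component of the input is planar or has at most $c$ vertices. Then the input lies in $\mathcal C_g$ for some $g=g(c)$, however many nonplanar components it has. One finite vocabulary on pairs identifies all such inputs.

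The first half of the proof establishes the following rigidity statement.

**Theorem 3.5.** *For every $g$ there is a $\beta$ such that the following holds for all sufficiently large $t$. Let $G$ be 3-connected of Euler genus at most $g$, let $\chi$ be $t$-stable, and let $u$ have minimum degree in $G$. Then every colour class of $\chi(u,\cdot)$ has at most $\beta$ vertices.*

*Proof.* See Appendix C. □

The classes cannot in general be made singletons by fixing a few more vertices.

**Example 3.6 (A tube).** Replace each vertex of a cycle of length $m\ge5$ by two nonadjacent twins. The result is 4-connected and embeds in the torus. Each pair of twins can be exchanged independently, so at least $m$ vertices must be fixed to destroy all automorphisms.

The second half of the proof shows that such behaviour is confined to boundedly many tubes with cross-sections of two vertices. A segment of a tube has up to four boundary vertices. In the critical case two of them determine the other two, so pair states can carry an isomorphism along the whole tube.

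## 4 Lower Bounds

The first bound is the familiar locality argument; compare [1, Proposition 3].

**Proposition 4.1.** *No 1-DHN with a finite vocabulary identifies all cycles.*

*Proof.* Take $n$ larger than twice the order of every connector. Each connector has the same number of homomorphisms rooted at any vertex of $C_{2n}$ or $2C_n$. By induction on the layers, all vertices of both graphs have the same state. □

**Theorem 4.2.** *No $k$-DHN with a finite vocabulary identifies all graphs of treewidth less than $8(k+2)$.*

*Proof.* We use the construction of Cai, Fürer and Immerman [2], in the form of [14, Appendix F]. Let $B$ be a grid with $k+1$ rows. Choose its number of columns larger than $k$ and larger than the order of every connector.

The graph $G$ has vertices $(v,\mathbf a)$, where $v\in V(B)$ and $\mathbf a$ is a binary vector of even weight on the edges at $v$. For $e=vw$, join $(v,\mathbf a)$ to $(w,\mathbf b)$ when $a_e=b_e$. Let $G_e$ be obtained by reversing this condition at the edge $e$. Then $G\not\cong G_e$ [14, Lemma F.1]. Each fibre has at most eight vertices, which gives the treewidth bound.

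If $e,e'$ share an end $v$, flipping both coordinates in the fibre over $v$ is an isomorphism $G_e\to G_{e'}$. Let $X\subseteq V(B)$ have at most $k$ vertices. All columns avoiding $X$ are joined by a row avoiding $X$. Hence, for edges $e,e'$ in such columns, there is a fibre-preserving isomorphism $G_e\to G_{e'}$ that fixes every vertex over $X$.

We claim that a tuple $\boldsymbol u$ has the same state in $G$ and $G_e$ whenever $e$ lies in a column avoiding the projection of $\boldsymbol u$. For the induction step, split each sum in (1) according to the projection $\psi\colon V(P)\to V(B)$ of $\varphi$. Choose $e'$ in a column avoiding the image of $\psi$. The part belonging to $\psi$ is the same in $G_e$ and $G_{e'}$ by the isomorphism above. It is the same in $G_{e'}$ and $G$ by the induction hypothesis.

Splitting the readout by projections in the same way gives equal outputs. □

## 5 Conclusion

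On every surface, a finite vocabulary makes pair states complete, and vertex states never suffice. The vocabulary must grow with the surface. The patterns in Corollary 3.3 have treewidth less than $s$, so [2] forces $s=\Omega(g)$.

**Problem 5.1.** *Does $t=O(g)$ suffice in Theorem 3.2? Which other minor-closed classes have skeleton number two?*

## A Related Work

**Weisfeiler–Leman dimension.** Every proper minor-closed class has bounded dimension [7]. The closest results to ours are the bound of Grohe and Kiefer [8] and the planar theorem of García et al. [6]. The latter already gives two labels for $g=0$, with a much smaller connector. Our proof uses neither result.

**Pair states with large aggregations.** Feng et al. [5] introduced $(k,t)$-FWL to raise expressive power at fixed memory, and showed that $(2,n-2)$-FWL is complete on $n$-vertex graphs. Its stable colouring is $t$-stable in our sense, so a value of $t$ independent of $n$ suffices on each surface. Stability itself is a coloured form of the vertex condition of Hestenes and Higman [9]. PlanE [3] is complete on planar graphs but relies on precomputed decompositions and canonical traversals.

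**Techniques.** Extracting a $K_{3,3}$ minor from the sign sets of a function goes back to Tutte [18]; see also [10, 13]. Tutte's theorem was brought to the Weisfeiler–Leman test in [12], and [19] shows that 2-FWL determines effective resistance. Fixing three vertices and excluding $K_{3,h}$ is an established way to find small colour classes [17]. Appendix E follows the plan of the reductions in [11, 12], which we reprove for stable colourings.

## B Cycles on Surfaces

Throughout Appendices B–D, $G$ is a 3-connected graph on $n$ vertices, embedded in a surface of Euler genus at most $g$, and $\chi$ is a $t$-stable colouring of $(G,H)$.

A quantity is *bounded* if it is at most a function of $g$ and of the bounds assumed in the statement at hand. Bounds never depend on $G$, $H$ or $t$. Only finitely many are needed for each $g$, and we take $t$ larger than all of them.

A *bundle* with *kernel* $K$ is a family of one of three kinds:

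- pairwise disjoint noncontractible cycles, with $K=\emptyset$;
- noncontractible cycles through $p$ that are otherwise disjoint, with $K=\{p\}$;
- internally disjoint $p$–$q$ paths, with $K=\{p,q\}$.

Its *faces* are the components of the complement of its union in the surface. For $K=\emptyset$, a face is *narrow* if it is an annulus between two two-sided members. For $K\neq\emptyset$, it is narrow if it is a disc whose boundary walk consists of two members.

A *stack* is a sequence $\gamma_1,\dots,\gamma_m$ of distinct members, with distinct narrow faces between consecutive ones. Its *strip* is the union of these members and faces. For $m\ge2$, the strip is an annulus, a disc with two boundary points identified, or a disc, according to the kind of bundle. The subgraph drawn in it is therefore planar.

The words *before*, *between* and *after* refer to the order of the strip and exclude $K$. A path that starts strictly between $\gamma_i$ and $\gamma_j$ stays there until it meets one of them.

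The next two facts are standard; compare [16, Chapter 4].

**Lemma B.1.** *Every bundle can be partitioned into boundedly many stacks.*

*Proof.* Cut the surface along the bundle, and let $e(F)$ be the Euler characteristic of a face $F$.

If $K=\emptyset$, then $\sum_F e(F)\ge2-g$ and no face is a disc. At most $g$ members are one-sided, and at most $g$ faces are Möbius bands. A face with $e(F)<0$ has at most $3|e(F)|$ boundary circles.

If $K\ne\emptyset$, let $l(F)$ count the sides of members on $F$. Euler's formula gives $\sum_F(l(F)/2-e(F))\le g$. No face is a disc with one side, so every term is at least $l(F)/6$, except that discs with two sides contribute zero.

In both cases all but boundedly many sides lie on narrow faces. The narrow faces link the members into paths and cycles, and such a cycle fills the whole surface. Hence there are boundedly many of these paths and cycles. □

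**Lemma B.2.** *Let $P,Q,Z$ be disjoint regions, and let $x_1,x_2,x_3$ be distinct vertices outside them, each adjacent to all three. For each $i$, some noncontractible cycle consists of $x_i$, a path in $P$, another vertex $x_j$, and a path in $Q$.*

*Proof.* Minimal trees joining the three vertices through $P$ and through $Q$ form a subdivided $K_{2,3}$. If its two cycles through $x_i$ are contractible, so is the third, and it lies in a disc [8, Fact 2.2]. Each of its three faces then touches only two of $x_1,x_2,x_3$. But $Z$ lies in one face. □

## C Electrical Potentials

### C.1 Types and Dipoles

Let $\Delta$ be the graph Laplacian and $\operatorname{res}(x,y)$ the effective resistance.

**Lemma C.1.** *Let $x,y$ be entries of a tuple, and let $X$ be a set of its entries. The type of the tuple determines $\operatorname{res}(x,y)$. It also determines the number of $x$–$y$ walks with a prescribed sequence of colours and no inner vertex in $X$. The second statement holds for arbitrary graphs.*

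*Proof.* By stability, the indicator matrices of the colours span an algebra of block-diagonal matrices on $V(G)\sqcup V(H)$. Products of these matrices count unrestricted coloured walks. Splitting a walk at its first inner vertex in $X$ gives the restricted counts by induction on the length.

In particular, $H$ is connected when $G$ is. The algebra contains the identity, $\Delta$, and the block-diagonal all-ones matrix $J$. It therefore contains $M=(\Delta+J)^{-1}$, and $\operatorname{res}(x,y)=M_{xx}+M_{yy}-2M_{xy}$. □

Thus types record connectivity and distances after deleting any of their own entries.

For $v\ne w$, the *dipole* with *poles* $v,w$ is

$$
f_{vw}(x)=\operatorname{res}(x,w)-\operatorname{res}(x,v).
$$

It satisfies $\Delta f_{vw}=2(\mathbf 1_v-\mathbf 1_w)$ and $f_{vw}(v)>0>f_{vw}(w)$. Write $V^+$ and $V^-$ for the sets where it is positive and negative. A vertex $x$ is *flat* if the dipole vanishes on $N[x]$. A *flat component* is a component of the subgraph induced by the flat vertices.

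**Lemma C.2.** *Let $f$ be a dipole.*

*(a) The sets $V^+$ and $V^-$ are regions. Every zero of $f$ that is not flat is adjacent to both.*

*(b) Let $W$ be a region that does not contain both poles, with $f=0$ on $N(W)$. If $W$ contains no pole, or contains a zero of $f$, then $f=0$ on $W$.*

*(c) There are at most $2g$ flat components, and each has between $3$ and $2g+2$ boundary vertices.*

*Proof.* By the maximum principle, every component of $V^+$ contains $v$, and every component of $V^-$ contains $w$. A zero is not a pole, so the values at its neighbours sum to zero. This proves (a).

In (b), the maximum principle gives $f=0$ on $W$ if $W$ contains no pole. If $W$ contains exactly one pole, it gives $f$ a constant strict sign on $W$.

The boundary of a flat component separates it from the poles, so it has at least three vertices. These vertices are adjacent to the component, to $V^+$ and to $V^-$, so there are at most $2g+2$. Suppose that there are $l$ flat components with $b$ boundary vertices in total. Contracting these components, $V^+$ and $V^-$ gives a bipartite minor with $b+l+2$ vertices and at least $2b+3l$ edges. Hence $2b+3l\le2(b+l+g)$. □

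### C.2 Algebraic Vertices

Borrowing a term from model theory, call $x$ *$c$-algebraic* over a tuple $\boldsymbol a$ if there is a *witness* tuple $\boldsymbol z$ of length at most $c$ such that

$$
\big|\{x'\in V(G): \operatorname{tp}(\boldsymbol a x'\boldsymbol z')=\operatorname{tp}(\boldsymbol a x\boldsymbol z)\text{ for some }\boldsymbol z'\}\big|\le c.
$$

We say *algebraic* when $c$ is bounded. Concatenating witnesses gives transitivity: a vertex algebraic over boundedly many vertices, each algebraic over $\boldsymbol a$, is algebraic over $\boldsymbol a$.

**Lemma C.3.** *If $Z$ is a flat component of a dipole and $a\in Z$, then every vertex of $N(Z)$ is algebraic over $a$.*

*Proof.* Write $N(Z)=\{x_1,\dots,x_s\}$. Let $d_c$ be the length of a shortest $a$–$x_c$ path with inner vertices in $Z$, and number the vertices so that $d_1\le\dots\le d_s$. Form a tuple from the $x_c$, the two poles, and a neighbour in $V^+$ of each $x_c$.

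By Lemmas C.1 and C.2(b), every tuple of the same type over $a$ again gives a dipole with a flat component $Z^i\ni a$. Its boundary $X^i=\{x^i_1,\dots,x^i_s\}$ is reached by shortest paths $\pi_c^i$ of the same lengths $d_c$. It suffices to bound the number of distinct sets $X^i$. If this number is large, the sunflower lemma [4] gives a large subfamily with a common pairwise intersection $K$. The *petals* $X^i\setminus K$ are disjoint and nonempty.

*Separating the paths.* For $c=1,\dots,s$ in turn, we pass to a subfamily in which $\pi_c^j$ avoids petal $i$ whenever $i\ne j$. Suppose that this holds for all smaller indices, and that $\pi_c^j$ meets petal $i$.

The first vertex of $X^i$ on $\pi_c^j$ is then a petal vertex $x_e^i$, at a position $l$ with $d_e\le l<d_c$. Thus $e<c$, so $\pi_e^i$ avoids petal $j$. It also avoids $K$, and therefore lies in $Z^j$. Since $\pi_c^j$ is shortest, $l=d_e$.

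Consequently $\pi_c^j$ meets at most $s$ other petals. A digraph of out-degree at most $s$ has an independent set containing a $1/(2s+1)$ fraction of its vertices. This gives the desired subfamily.

*Counting.* Let $Z^*$ be the union of all remaining paths without their last vertices. It is a region contained in every $Z^i$ and adjacent to every vertex of every $X^i$. In particular, petal $j$ lies in $Z^i$ for $j\ne i$.

Each sign set of the $i$-th dipole lies in a component of $G-X^i$ other than $Z^i$. That component avoids every $X^j$ and has boundary exactly $X^i$. Hence the sign sets of different dipoles are disjoint from one another, from $Z^*$, and from all the $X^j$.

If $|K|\ge2$, take two vertices of $K$ and $Z^*$ on one side. On the other side, take each positive set together with one vertex of its petal. This is a complete bipartite minor, so the subfamily has at most $2g+2$ members.

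If $|K|\le1$, Lemma B.2 gives a bundle with kernel $K$, with one member for each $i$, containing a vertex of petal $i$. The face containing $Z^*$ touches every member outside $K$. No face does this for three consecutive members of a stack. Lemma B.1 therefore bounds the subfamily. □

The next lemma forces a flat vertex using boundedly many conditions, even when degrees are large.

**Lemma C.4.** *Let $p,q,r$ be distinct vertices, and let $v$ be any vertex. There is a bounded set $A$ of vertices algebraic over $(p,q,r)$ such that every dipole $f_{vw}$ vanishing on $A$ is flat at $p$ or at $q$.*

*Proof.* For $z\in\{q,r\}$, put $\phi_z=f_{zp}+\operatorname{res}(p,z)$. This function vanishes at $p$ and is positive elsewhere, since $G-p$ is connected. Let $\theta=\phi_q/\phi_r$ on $G-p$.

At each $y\notin\{p,q,r\}$, the value $\theta(y)$ is the average of $\theta$ over $N(y)\setminus\{p\}$ with positive weights proportional to $\phi_r$. The function $\theta$ is not constant, and every component of $G-\{p,q,r\}$ is adjacent to both $q$ and $r$. By the maximum principle, $\lambda=\theta(y)$ lies strictly between $\theta(q)$ and $\theta(r)$, and both $\{\theta>\lambda\}$ and $\{\theta<\lambda\}$ are regions.

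Call $y\notin\{p,q,r\}$ *level* if $\theta$ is constant on $N[y]\setminus\{p\}$. A *pocket* is a component of the level vertices that is adjacent to $p$. Let $T$ be the boundary of the union of $\{p\}$ and all pockets. For a pocket $B$, the function $\theta$ is constant on $N[B]\setminus\{p\}$. Thus $q,r\notin N[B]$ and $N(B)\subseteq T\cup\{p\}$.

*The vertices of $T$ are algebraic.* A vertex of $T\setminus\{q,r\}$ with value $\lambda$ is not level. It is therefore adjacent to three disjoint regions: $\{\theta>\lambda\}$, $\{\theta<\lambda\}$, and the union of $\{p\}$ with the pockets of value $\lambda$. There are at most $2g+2$ such vertices for each $\lambda$. In particular, pockets have bounded boundary.

As a witness for such a vertex $y$, take a neighbour with a different value of $\theta$. If $y$ is not adjacent to $p$, also take $N(B)$ and a vertex of $B$, for a pocket $B$ adjacent to $y$. By Lemma C.1 and the maximum principle, any tuple of the same type over $(p,q,r)$ again exhibits a vertex of $T$ with value $\lambda$. So $y$ is algebraic.

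We also record the following consequence of Lemma C.2(b):

$$
\text{a dipole vanishing on }N(B)\cup\{q\}\text{ vanishes on the pocket }B\text{ or is flat at }q. \tag{2}
$$

Indeed, if $B$ contains a pole, that lemma applies to the component of $G-N(B)$ containing $q$.

*Choice of $A$.* Among the dipoles $f_{vw}$ with $w\neq v$, choose one whose set $T_0$ of flat vertices in $T$ is maximal. Let $T_1$ consist of $2g+3$ vertices of $T\setminus T_0$, or of all of them if there are fewer. Put into $A$:

- $p$, $q$ and $T_1$;
- for each flat component of the chosen dipole that meets $T$, its boundary and one of its vertices in $T$;
- for each vertex of $T_1$ not adjacent to $p$, the boundary of one adjacent pocket.

This set is bounded by Lemma C.2(c), and it is algebraic by Lemma C.3 and transitivity.

Suppose that $f_{vw}$ vanishes on $A$ and is not flat at $q$. The selected flat components do not contain $v$, so Lemma C.2(b) makes them flat for $f_{vw}$. By maximality of $T_0$, the vertices of $T_1$ are zeros that are not flat. By (2), $f_{vw}$ vanishes on the selected pockets. Each vertex of $T_1$ is therefore adjacent to $V^+$, to $V^-$, and to the union of $\{p\}$ with these pockets.

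Hence $|T_1|\le2g+2$, so $T=T_0\cup T_1$. The dipole vanishes on $T\cup\{p\}$, and by (2) on every pocket. Thus $p$ is flat. □

**Theorem C.5.** *Every vertex of $G$ is algebraic over any three distinct vertices.*

*Proof.* Fix $v$ and distinct $p,q,r$, and start with the set $A$ of Lemma C.4. For each $a\in\{p,q\}$ that is flat for some dipole $f_{vw}$, choose a flat component $Z_a\ni a$ that is maximal over all $w$. Add $N(Z_a)$ to $A$. Also add the set given by Lemma C.4 for $v$ and three vertices of $N(Z_a)$. The enlarged set is bounded and algebraic over $(p,q,r)$.

Suppose that some $f_{vw}$ vanishes on it. This dipole is flat at some $a\in\{p,q\}$. By Lemma C.2(b), all of $Z_a$ is flat for it. By the second use of Lemma C.4, so is a vertex of $N(Z_a)$. This contradicts maximality.

Thus no $w\ne v$ has the same resistances to $A$ as $v$, and transitivity finishes the proof. □

*Proof of Theorem 3.5.* The minimum degree is bounded, so the neighbours of $u$ are algebraic over $u$. By Theorem C.5, every vertex is algebraic over $u$. If $\chi(u,y')=\chi(u,y)$, stability transfers a witness for $y$ to $y'$. So the colour class of $y$ is bounded. □

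Call $a$ an *anchor* if every class of $\chi(a,\cdot)$ has at most $\beta$ vertices. By Lemma C.3, the preceding proof also applies to any vertex that is flat for some dipole. We choose $\beta$ so that all these vertices are anchors too.

## D The 3-Connected Case

### D.1 Determined Regions

**Lemma D.1 (Extension).** *Let $\boldsymbol s$ in $G$ contain an anchor, and let $\boldsymbol s\equiv_{2\beta m+1}\boldsymbol s'$ with $\boldsymbol s'$ in $H$. For every $y\in V(G)$ there is a $y'\in V(H)$ with $\boldsymbol sy\equiv_m\boldsymbol s'y'$. The same holds from $H$ to $G$.*

*Proof.* Let $a$ be the anchor and $a'$ the corresponding entry. Let $\Omega$ and $\Omega'$ be the classes of the colour $\chi(a,y)$ in $\chi(a,\cdot)$ and $\chi(a',\cdot)$. Both have at most $\beta$ vertices. Write $\nu_\sigma(\boldsymbol sz)$ for the number of extensions of $\boldsymbol sz$ by $m$ vertices that have type $\sigma$.

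If the claim fails, choose for each $y'\in\Omega'$ a type $\sigma(y')$ on which $\boldsymbol sy$ and $\boldsymbol s'y'$ disagree, and put $c_{y'}=\nu_{\sigma(y')}(\boldsymbol s'y')$. Then

$$
\sum_{z\in\Omega}\ \prod_{y'\in\Omega'}\big(\nu_{\sigma(y')}(\boldsymbol sz)-c_{y'}\big)^2
$$

is positive, whereas the corresponding sum over $\Omega'$ is zero. After expansion, both sums are the same linear combination of type counts for extensions by at most $2\beta m+1$ vertices. This is a contradiction. The other direction is symmetric. □

A *frame* for a region $W$ is a tuple containing $N(W)$, a vertex of $W$, and an anchor. Suppose that $\boldsymbol s$ is a frame and $\boldsymbol s\equiv_m\boldsymbol s'$, with $m\geq1$ and $\boldsymbol s'$ in $H$. Delete from $H$ the entries corresponding to $N(W)$, and let $W'$ be the component containing the entries corresponding to vertices of $W$. Lemma C.1 gives $|W'|=|W|$, and the boundaries correspond.

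We call $W$ *$m$-determined* if, for all such $\boldsymbol s,\boldsymbol s'$, the correspondence of boundaries extends to a $\chi$-isomorphism $G[N[W]]\to H[N[W']]$. We say *determined* when $m$ is bounded.

Note that at most $2g+2$ regions have a given boundary. For a boundary of size at least three, this follows from the excluded minor. For smaller boundaries it follows from 3-connectivity.

**Lemma D.2 (Assembly).** *Let $W$ be a region with bounded boundary, and let $S\subseteq D\subseteq W$ with $S$ bounded. Suppose that each $d\in D$ is the only vertex of $G$ with its type over $N(W)\cup S$. If every component of $W\setminus D$ has bounded boundary and is $m$-determined, then $W$ is $m'$-determined, where $m'$ is bounded in terms of $m$.*

*Proof.* Start with a frame and a matching tuple in $H$, and add $S$ by Lemma D.1. Counting one-vertex extensions shows that each $d\in D\cup N(W)$ has a unique counterpart $d'$ of the same type. Counting two-vertex extensions shows that $d\mapsto d'$ preserves $\chi$. By Lemma C.1, it maps $D$ into $W'$.

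Now treat each boundary $X$ of a component of $W\setminus D$ separately. Extend the tuple by $X$ and by one vertex from each component with boundary $X$, keeping $\equiv_m$. Only boundedly many vertices are added, so a bounded $m'$ suffices. By uniqueness, each $d\in X$ is sent to $d'$.

The components are mapped $\chi$-isomorphically onto distinct regions of $H$ with boundary $X'$. These regions lie in $W'$. They contain no counterpart $d'$, because one further extension shows that $d$ and $d'$ have the same type over the extended tuples. They are therefore components of $W'\setminus D'$.

Different boundaries give different components. All these maps together give an injection $W\to W'$, which is onto because $|W|=|W'|$. Edges never join different components, so this is the required $\chi$-isomorphism. □

### D.2 Cores

**Lemma D.3.** *There are dipoles $f_j$, with sign sets $V_j^\pm$ and $U_j=N[V_j^+\cup V_j^-]$, and bounded sets $\Lambda_0$ and $\Lambda_j\subseteq U_j$ for $j\geq1$, such that:*

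*(a) each $f_j$ has a flat vertex;*

*(b) $V_i^+\cup V_i^-$ is disjoint from $U_j$ whenever $i\ne j$;*

*(c) with $\Lambda=\bigcup_{j\ge0}\Lambda_j$, no dipole with both poles in one component of $G-\Lambda$ vanishes on $\Lambda$.*

*Proof.* Let $\Lambda_0=N[u]$ for a vertex $u$ of minimum degree. Call a dipole *active* if it violates (c) for the sets chosen so far. While one exists, choose an active $f_j$ with $|U_j|$ minimum. It is flat at $u$, which gives (a).

Let $X_j$ be the union of the boundaries of its flat components. It is bounded by Lemma C.2(c). The set $U_j\setminus X_j$ is nonempty and has all its neighbours in $U_j$. By the edge bound, it contains a vertex $y_j$ of degree at most $6(1+|X_j|+g)$. Put $\Lambda_j=X_j\cup N[y_j]$. Now $f_j$ is inactive, so the process ends and (c) holds.

A later dipole $f_i$ was also active at step $j$. Its poles lie in one component $C$ of $G-X_j$, and it vanishes outside $C$ by Lemma C.2(b). If $C\subseteq U_j$, then $U_i\subseteq U_j\setminus\{y_j\}$, contradicting minimality. So $C$ is disjoint from $U_j$. The nonzero sets of $f_i$ and $f_j$ are thus disjoint and nonadjacent, which is (b). □

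We call the indices $j\geq 1$ *cores*. Their number need not be bounded. For each core, fix a set $\tau_j$ of three boundary vertices of one flat component. Lemma B.2 applies to $V_j^+$, $V_j^-$ and $\tau_j$.

A region $W$ *contains* core $j$ if $V_j^+\cup V_j^-\subseteq W$. In that case $\tau_j\subseteq N[W]$. The region is *$\ell$-pinned* if $|\tau_j\cap N(W)|\ge\ell$ for every core it contains. Every region is 0-pinned.

**Lemma D.4.** *Every 2-pinned region $W$ with bounded boundary is determined.*

*Proof.* Fix distinct $p,q\in N(W)$, and consider the cores in $W$ with $p,q\in\tau_j$. Paths from $p$ to $q$ through the sets $V_j^+$ form a bundle. Suppose that the path of core $j$ is an inner member of a stack. The connected set $(V_j^+\cup V_j^-\cup\tau_j)\setminus\{p,q\}$ avoids the two neighbouring paths, so it lies in the disc between them. This contradicts Lemma B.2. By Lemma B.1, $W$ therefore contains boundedly many cores.

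Consider any other core with $U_j\cap W\ne\emptyset$. For at most $|N(W)|$ of them, a sign set meets $N(W)$. Otherwise one sign set lies in $W$ and the other avoids $N[W]$. Lemma C.2(a) then shows that the first equals $W$, which happens for at most one core.

Hence $\Lambda\cap W$ is bounded, and so is the number of components of $W\setminus\Lambda$. Let $S$ consist of $\Lambda\cap W$ and one vertex from each of these components.

Suppose that $v\in W\setminus S$ and $w\ne v$ have the same type over $N(W)\cup S$. They lie in one component of $W\setminus\Lambda$, and $f_{vw}$ vanishes on $N(W)\cup S$. By Lemma C.2(b), it also vanishes outside $W$. This contradicts Lemma D.3(c). Now apply Lemma D.2 with $D=W$. □

### D.3 Tubes

**Proposition D.5.** *Every region with bounded boundary is determined.*

*Proof.* We treat $\ell$-pinned regions for $\ell=1$ and then for $\ell=0$, each time assuming the result for $\ell+1$. Let $W$ be $\ell$-pinned with bounded boundary.

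**Step 1: light regions.** Choose a maximal family $J$ of cores in $W$ such that $|\tau_j\cap N(W)|=\ell$ and the sets $\tau_j\cap W$ are pairwise disjoint. Call a subregion of $W$ *light* if it has bounded boundary and meets only boundedly many $\tau_j$ with $j\in J$.

Delete these sets $\tau_j$ from a light region. By maximality of $J$, each remaining component is $(\ell+1)$-pinned. Lemma D.2, with $S=D$ the deleted set, shows that light regions are determined.

**Step 2: stacks and cuts.** For $j\in J$, Lemma B.2 gives a noncontractible cycle through $\tau_j\cap N(W)$, which we call its *ring*. Rings with the same set $K=\tau_j\cap N(W)$ form a bundle with kernel $K$. Partition all rings into boundedly many stacks.

By splitting boundedly often, we arrange two properties. First, no strip contains a vertex of $N(W)\setminus K$. Second, the strip of each stack with more than one ring has fewer than $n/3$ vertices. The second property is obtained by greedily taking maximal runs.

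Different strips are now disjoint outside their kernels. This is clear within one bundle. A ring with a different kernel has its kernel vertex outside the strip and avoids the rings of the stack, so it stays outside the strip.

Consider one stack $\gamma_1,\dots,\gamma_m$, and number its cores accordingly. Let $\Gamma$ be the graph drawn in its strip, with $K$ deleted. We also delete $K$ from the rings, which leaves them connected. By Lemma D.3(b), each $V_j^\pm$ meets its own ring and no other. Two facts follow:

- for $1<i<m$, the set $U_i\setminus K$ lies between $\gamma_{i-1}$ and $\gamma_{i+1}$, inclusive;
- if $j\in J$ and $\tau_j$ has a vertex strictly between $\gamma_a$ and $\gamma_b$, then the ring of $j$ is one of $\gamma_a,\dots,\gamma_b$.

For $3\le i<m$, let $Z$ be the component of $\Gamma-U_i$ containing $\gamma_{i-2}$, and let $Y_i$ be its boundary in $\Gamma$. Every vertex of $Y_i\cup K$ is adjacent, within the strip, to $Z$, $V_i^+$ and $V_i^-$. Planarity gives $|Y_i|\le2-\ell$. The set $Y_i$ lies between $\gamma_{i-1}$ and $\gamma_i$, inclusive, and separates $\gamma_{i-2}$ from $\gamma_{i+1}$ in $\Gamma$.

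Call $i$ *thin* if fewer than $2-\ell$ vertices strictly between $\gamma_i$ and $\gamma_{i+2}$ separate these rings in $\Gamma$. Two thin indices that differ by at least two would give, together with $K$, a separator of $G$ with at most two vertices. So the thin indices lie in some set $\{i,i+1\}$. Split off $\gamma_1$, $\gamma_m$ and, if necessary, $\gamma_i,\dots,\gamma_{i+3}$ as one-ring stacks.

In each remaining stack, a set of fewer than $2-\ell$ vertices meeting all paths from the first ring to the last would produce another thin index. By Menger's theorem, we may therefore assume that $\Gamma$ contains $2-\ell$ disjoint $\gamma_1$–$\gamma_m$ paths. We call them *rails*. A *cut* is a set of $2-\ell$ vertices meeting all $\gamma_1$–$\gamma_m$ paths in $\Gamma$. It has one vertex on each rail. In particular, each $Y_i$ is a cut.

**Step 3: the region between two cuts.** Let $L,R$ be cuts with rings strictly before $L$, strictly between $L$ and $R$, and strictly after $R$. The rails join each ring before a cut to $\gamma_1$, and each ring after it to $\gamma_m$, while avoiding the cut. So a cut separates the former rings from the latter in $\Gamma$.

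Let $I(L,R)$ be the component of $G-(L\cup R\cup K)$ containing a middle ring $\delta$. It lies strictly between any ring before $L$ and any ring after $R$. By 3-connectivity, every component is adjacent to both $L$ and $R$. A path from $L$ to $R$ in $G-K$ meets $\delta$, or meets both $\gamma_1$ and $\gamma_m$.

Hence there are exactly two components: $I(L,R)$, which contains all middle rings, and an outer component. The rails and rings show that both have boundary $L\cup R\cup K$. The size bound on the strip makes $I(L,R)$ strictly the smaller one.

The same argument applies to a sequence of cuts separated by rings. Deleting the inner cuts from the region between the first and the last leaves exactly the regions between consecutive cuts. By Step 2, these regions are light when consecutive cuts are boundedly many rings apart.

Call a stack *long* if $m\ge100$. For each long stack we find a determined region $I(L,R)$, its *body*, where $L$ and $R$ lie within 25 rings of the two ends.

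**Step 4: the body when $\ell=1$.** Cuts are single vertices. Write $Y_{3i}=\{z_i\}$ for $1\le i\le h=\lfloor(m-1)/3\rfloor$, and take the body $I(z_1,z_h)$.

Inside the body, each $z_i$ with $2<i<h-1$ separates $z_2$ from $z_{h-1}$. All such separating vertices lie on one shortest path, so they have different distances from $z_2$. By Lemma C.1, $z_i$ is the only vertex with its type over $K\cup\{z_1,z_2,z_{h-1},z_h\}$. Lemma D.2 applies with $S=\{z_2,z_{h-1}\}$ and $D=\{z_2,\dots,z_{h-1}\}$.

**Step 5: the body when $\ell=0$.** No ring lies strictly between the two vertices of a cut, since a path could change rails along that ring and avoid both.

Choose $a\in Y_{10}$. Let $\bar a$ be the *last* vertex on the other rail such that $L=\{a,\bar a\}$ is a cut. For $2\le i\le h=\lfloor m/10\rfloor-1$, choose $b_i\in Y_{10i}$. Let $\bar b_i$ be the *first* vertex on the other rail such that $R_i=\{b_i,\bar b_i\}$ is a cut.

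There are at least six rings before $L$, between any two of these cuts, and after $R_h$. The vertex $a$ is flat for the dipole of $\gamma_3$, so it is an anchor. Put $W_i=I(L,R_i)$. In the next two claims, fix $i$ and write $b,\bar b,R$ for $b_i,\bar b_i,R_i$.

**Claim D.6.** *If $(a,b,x,y)\equiv_5(a,b,\bar a,\bar b)$ in $G$, then $(x,y)=(\bar a,\bar b)$.*

*Proof.* Put $X=\{a,b,x,y\}$. By Lemma C.1, $G-X$ has exactly two components, both adjacent to $a$ and $b$. Counting connected pairs shows that their sizes are those of the components of $G-(L\cup R)$.

Choose rings $\delta^-,\delta^0,\delta^+$ avoiding $X$, respectively before $L$, between $L$ and $R$, and after $R$. Every $a$–$b$ path meets $\delta^-\cup\delta^0$ and $\delta^0\cup\delta^+$. So $\delta^0$ lies in one component, and $\delta^-,\delta^+$ lie in the other.

The vertices of $X$ between $\delta^-$ and $\delta^0$ therefore meet all $\gamma_1$–$\gamma_m$ paths in $\Gamma$. So do those between $\delta^0$ and $\delta^+$. Because there are two rails, these sets are cuts $L^*\ni a$ and $R^*\ni b$.

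By the choice of $\bar a$, the second vertex of $L^*$ either equals $\bar a$ or precedes it on its rail. In both cases it lies outside $W_i$. The same holds at $R^*$. Hence $W_i\subseteq I(L^*,R^*)$. Each is the smaller of its two components, so they have equal size and coincide. Comparing boundaries gives $\{x,y\}=\{\bar a,\bar b\}$.

It remains to exclude the exchange of $\bar a$ and $\bar b$. The graph $G-(X\cup Y_{15})$ has three distinct components, adjacent respectively to both $a,\bar a$, to both $b,\bar b$, and to both $a,b$. Five vertices witness this: $Y_{15}$ and one vertex in each component.

If $(x,y)=(\bar b,\bar a)$, there would be a two-element set $Y$ such that three components of $G-(X\cup Y)$ are each adjacent to both $L$ and $R$. Choose a ring before $L$ and a middle ring, both avoiding $Y$. Each of the three components must contain one of these two rings, which is impossible. □

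**Claim D.7.** *Let $M\ge5$ be bounded. If $W_i$ is $M$-determined, then it is 5-determined.*

*Proof.* Let $\boldsymbol s\equiv_5\boldsymbol s'$, where $\boldsymbol s$ is a frame for $W_i$, and mark corresponding entries by primes. Then $\chi(a,b)=\chi(a',b')$, so $(a,b)\equiv_t(a',b')$.

Apply Lemma D.1 twice, from $H$ to $G$. It gives vertices $x,y$ with

$$
(a,b,x,y)\equiv_{2\beta M+1}(a',b',\bar a',\bar b').
$$

By Claim D.6, $(x,y)=(\bar a,\bar b)$. Extend these tuples by a vertex of $W_i$, and use $M$-determinacy. This maps $W_i$, with the prescribed boundary correspondence, onto a component of $H-\{a',b',\bar a',\bar b'\}$.

That graph has exactly two components, of different sizes. The component $W_i'$ selected by $\boldsymbol s'$ has size $|W_i|$, so it is the one obtained. □

Choose a bounded $M_1\ge5$ such that the light regions $W_2$ and $I(R_{i-1},R_i)$ are all $M_1$-determined. If $W_{i-1}$ is $M_1$-determined, Lemma D.2 with $S=D=R_{i-1}$ makes $W_i$ $M_2$-determined, for a bounded $M_2$ independent of $i$. Claim D.7 then makes it $M_1$-determined again. The bound does not accumulate along the tube, and the body $W_h$ is determined.

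**Step 6: assembly.** Let $S=D$ be the union of the end cuts of all bodies. This set is bounded. The strips avoid $N(W)$ outside their kernels, so $S$ and the bodies lie in $W$. Each body is a component of $W\setminus S$.

For all but boundedly many $j\in J$, the ring of $j$ lies in a long stack, at least 30 rings from either end. The set $\tau_j\cap W$ then lies in the body. All other components of $W\setminus S$ are therefore light, and Lemma D.2 finishes the proof. □

**Theorem D.8.** *There is a $t_3=t_3(g)$ such that the following holds for $t\ge t_3$. If $G$ is 3-connected of Euler genus at most $g$, and $\chi(x,x)=\chi(x',x')$ for $x\in V(G)$ and $x'\in V(H)$, then some $\chi$-isomorphism $G\to H$ maps $x$ to $x'$.*

*Proof.* Choose $w\ne x$ such that $x$ or $w$ has minimum degree. Then $(x,w)$ is a frame for the region $V(G)\setminus\{x\}$. Stability gives a vertex $w'$ with $\chi(x,w)=\chi(x',w')$, and hence $(x,w)\equiv_t(x',w')$. Apply Proposition D.5. □

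## E Proof of Theorem 3.2

For $\kappa=3,2,1,0$, we prove the theorem for those $G\in\mathcal C_g$ that are $\kappa$-connected or have at most three vertices, whenever $t\ge t_3+2(3-\kappa)$. A graph with at most three vertices is described by the type of a tuple listing them. Theorem D.8 thus settles $\kappa=3$.

Let $\kappa\le2$, and induct on $|V(G)|\geq4$. We may assume that $G$ has connectivity exactly $\kappa$. By stability and Lemma C.1, $H$ has the same connectivity and the same degrees.

If $G$ is a cycle, so is $H$. Choose three consecutive vertices of $G$ and a triple of the same type in $H$. Lemma C.1 matches the colours along the remaining paths, which gives a $\chi$-isomorphism. Assume from now on that $G$ is not a cycle.

**Leaves.** We define a family of regions, called *leaves*, in each graph.

- If $\kappa=2$ and some vertex has degree two, the leaves are the components induced by the vertices of degree two. They are paths.
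- Otherwise, consider all components obtained by deleting a separator of size $\kappa$. The leaves are those whose adjacency matrix has the least spectral radius.

The *torso* of a leaf $W$ is the graph induced on $N[W]$, with $N(W)$ made a clique. The torso of a leaf of $G$ is a minor of $G$.

In the second case, leaves are inclusion-minimal among the components considered, because the spectral radius of a connected graph strictly exceeds that of its proper subgraphs. A separator of the torso with at most $\kappa$ vertices would cut off a smaller such component. So the torso is $(\kappa+1)$-connected or has at most three vertices. For $\kappa=2$ it has at least four vertices, since all degrees are at least three.

These torsos are thus components, end blocks, or 3-connected end nodes of the decomposition along 2-separators. In particular, no separator of size $\kappa$ meets such a leaf. In both cases, therefore, leaves are pairwise disjoint and nonadjacent, and each has exactly $\kappa$ boundary vertices.

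For a $\kappa$-tuple $\boldsymbol x$, the type of $(\boldsymbol x,w)$ determines whether $w$ lies in a leaf with boundary $\boldsymbol x$. In the first case this follows from degrees and coloured walks. In the second case, stability determines whether $\boldsymbol x$ is a separator, and the closed walks at $w$ avoiding $\boldsymbol x$ determine the spectral radius. The least radius is the same in both graphs, since the same types occur.

**Claim E.1.** *Let $w\in W$ and $w'\in W'$ lie in leaves of $G$ and $H$, with boundaries $\boldsymbol x$ and $\boldsymbol x'$. If $\operatorname{tp}(\boldsymbol xw)=\operatorname{tp}(\boldsymbol x'w')$, then $\boldsymbol x\mapsto\boldsymbol x'$ extends to a $\chi$-isomorphism $G[N[W]]\to H[N[W']]$.*

*Proof.* For paths, read the colours along the unique shortest walks inside the leaf from $w$ to its two boundary vertices.

Otherwise, colour the pairs of the torso of $W$ by

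$$
\chi^*(a,b)=\begin{cases}\chi(a,b)&\text{if }a\in W\text{ or }b\in W,\\ \big(\chi(a,b),\{\chi(a,z):z\in W\}\big)&\text{if }a,b\in N(W),\end{cases}
$$

and do the same for $W'$. We check that $\chi^*$ is $(t-2)$-stable.

Suppose that $a$ or $b$ lies in $W$. Types recognise the extensions $(a,b,\boldsymbol y,\boldsymbol z)$ in which $\boldsymbol y$ lists $N(W)$ and $\boldsymbol z\in N[W]^{t-2}$. Hence $\chi(a,b)$ determines the multiset of their $\chi$-types.

In particular, for $a\in N(W)$, each member of $\{\chi(a,z):z\in W\}$ determines this whole set. So for tuples in the torso with an entry in $W$, the $\chi$-type determines the $\chi^*$-type. This proves stability at pairs with an entry in $W$. For $a,b\in N(W)$, apply the same argument to a pair $(a,z)$ with $z\in W$, noting that $b$ is either $a$ or the other entry of $\boldsymbol y$. Finally, the two torsos share the colour $\chi(w,w)$.

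For $\kappa\le1$, apply the result for $\kappa+1$ to the torsos. The resulting isomorphism respects the boundary, because $\chi^*$ marks it. For $\kappa=2$, we have $\chi^*(x_1,x_1)=\chi^*(x_1',x_1')$. Theorem D.8 gives an isomorphism sending $x_1$ to $x_1'$, and hence $x_2$ to $x_2'$. □

**The induction step.** Delete all leaves from both graphs and turn their boundaries into cliques. The deleted vertices and the added edges are determined by their colours. So either both reduced graphs are empty, or the restriction of $\chi$ is $t$-stable for them, with the same $t$. The reduced graph of $G$ is a proper minor of $G$, and it is $\kappa$-connected or has at most three vertices. By induction, there is a $\chi$-isomorphism $\pi$ between the reduced graphs.

A leaf boundary $\boldsymbol x$ is empty, a vertex, or an edge of the reduced graph. Thus $\pi$ matches the leaf boundaries of the two graphs, and $\boldsymbol x\equiv_1\pi(\boldsymbol x)$. By Claim E.1, for each $\chi$-isomorphism type with labelled boundary, the leaves of that type at $\boldsymbol x$ and at $\pi(\boldsymbol x)$ contain equally many vertices in total. There are therefore equally many such leaves. Matching them extends $\pi$ to a $\chi$-isomorphism $G\to H$. □
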